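\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\title{Minimax lower bounds for drift estimation in stochastic differential equations whose noise is known to be fractional only at short lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small\textbf{\textit{Keywords---}} fractional Brownian motion, least squares estimator, minimax lower bound, semiparametric efficiency}

\section{Introduction}

Let $X$ be the stationary solution of the scalar stochastic differential equation
\begin{equation}\label{SDE}
X_t=X_0+\int_0^tb(X_s,\theta)\,ds+\sigma Z_t,
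\end{equation}
where $Z$ has stationary increments, $\sigma>0$ is known and $\theta$ is an unknown real parameter. The data are $X_{t_0},\dots,X_{t_n}$, where $t_k=kh$, and we put $T=nh$. Throughout, $B$ is a fractional Brownian motion (fBm) with known Hurst index $H\in(1/2,1)$.

For $Z=B$, Neuenkirch and Tindel \cite{NT} introduced a least squares estimator (LSE) and proved its consistency. Shimizu and Nakajima \cite{SN} found its limit law when $h=\kappa n^{-\alpha}$ and $\frac12<\alpha<\min\{\frac1{4(1-H)},1\}$. Their rate is $\tau_n=\tau(T,h)$, where
\[
\tau(T,\ell)=\begin{cases}\sqrt T\,\ell^{3/2-2H},&H<3/4,\\ \sqrt{T/\log(T/\ell)},&H=3/4,\\ T^{2-2H},&H>3/4.\end{cases}
\]
This is slower than $\sqrt T$, and for $H\le3/4$ it gets worse when the same interval is sampled more finely. We ask how far it can be improved.

When the whole law of $Z$ is known, the benchmark is $\sqrt T$. For continuous observations, Liu {\it et al.} \cite{LNT} proved local asymptotic normality (LAN) at that rate, and for linear drift the maximum likelihood estimator attains it (Brouste and Kleptsyna \cite{BK}). For linear drift and $H<3/4$, Hu {\it et al.} \cite{HNZ} attain it from discrete data. Sottinen and Viitasaari \cite{SV} treat linear drift with other Gaussian noises of known covariance. Nonlinear drifts are estimated from discrete data by Panloup {\it et al.} \cite{PTV} and Haress and Richard \cite{HR}; see also the survey \cite{ABP}. These procedures use the noise at long lags, through the likelihood or the invariant law. The LSE uses a single number, $EZ_h^2=h^{2H}$.

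We show that this difference accounts for the slow rate. Assume the sampling and identifiability conditions of \cite{SN}, and let the drift be smooth, Lipschitz and dissipative. Let the noise range over a neighbourhood of fBm, not restricted to Gaussian or centred processes, in which its second moments are known exactly over a fixed number $m$ of steps. Then $\tau_n$ is the minimax rate in all three regimes. For $H\le3/4$ we find the minimax constant, and the LSE attains it if $m=1$ or $H=3/4$ (Theorem \ref{main}).

For linear drift, the same constant is minimax even if the noise is known to be Gaussian and to be \emph{exactly an fBm on every window of length $\ell=mh$} (Theorem \ref{gauss}). In that model we also find the minimax rate for all windows $\ell=mh\le1$, with $h$ small but unrelated to $T$ (Theorem \ref{window}). It shows that the restriction $\alpha<\frac1{4(1-H)}$ of \cite{SN} is necessary there when $m$ is fixed. For $H>3/4$ and $m\ge2$ it has a further transition at $\ell\asymp T^{1-4H/3}$. We know of no earlier lower bound at the rate $\tau_n$ for this problem. Our bounds do not concern the model in which $Z=B$ is known at all lags.

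The closest earlier idea is Chamberlain's theorem \cite{Ch} that, for independent data, moment estimators are efficient when only the moment restrictions are known. Lower bounds for long-memory models with a partly specified spectrum appear in Giraitis {\it et al.} \cite{GRS}. Stein \cite{St} modifies the fractional covariance outside a window for the purpose of simulation. Our proofs construct least favourable noises that satisfy the constraints exactly. They also use a comparison with the Euler scheme, whose Brownian counterparts are in \cite{MN,GL}, and a bound on Christoffel functions by the localisation method familiar from M\'at\'e {\it et al.} \cite{MNT}.

\section{Main results}

\begin{notation}
We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. Constants may depend on $b,\Theta,\sigma,H$ and on quantities declared fixed. The norm of $L^q(P)$ is $\|\cdot\|_q$, $\langle x\rangle=1+|x|$, and $\Delta_kX=X_{t_k}-X_{t_{k-1}}$. Unless limits are shown, periodic functions are integrated over $[-\pi,\pi]$ and other functions over $\R$.
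\end{notation}

A \emph{noise} is a continuous process $(Z_t)_{t\in\R}$ with $Z_0=0$, strictly stationary increments and $\sup_{0\le t\le1}\|Z_t\|_4<\infty$. Let $\Theta$ be a compact interval with an interior point $\theta_0$, and let $\bar X$ be the stationary solution for $(\theta_0,B)$; see Proposition \ref{stat}.

\begin{assumption}\label{A1}
The derivatives $\partial_x^i\partial_\theta^jb$, $0\le i,j\le2$, are continuous on $\R\times\Theta$, those with $i\ge1$ are bounded, and $\partial_xb\le-c$ for some $c>0$.
\end{assumption}
\begin{assumption}\label{A2}
The function $\Lambda(\vartheta)=Eb(\bar X_0,\vartheta)^2$ satisfies $\Lambda'(\theta_0)\ne0$, and $\Lambda(\vartheta)\ne\Lambda(\theta_0)$ for $\vartheta\neq\theta_0$.
\end{assumption}
\begin{assumption}\label{A3}
$h=\kappa n^{-\alpha}$ for fixed $\kappa>0$ and $\frac12<\alpha<\min\{\frac1{4(1-H)},1\}$.
\end{assumption}

Assumption \ref{A1} asks for bounded derivatives where \cite{SN} allows polynomial growth. The other two assumptions are taken from \cite{SN}. The matrix required there to be positive definite has rank at most one, so a scalar parameter is no further restriction. Assumption \ref{A2} holds, for instance, if $b(x,\theta)=\theta b_0(x)$ and $\Theta\subset(0,\infty)$.

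Put $\zeta_k(Z)=h^{-H}\Delta_kZ$ and $C_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. The sequence $\zeta(B)$ has autocovariance $\rho(j)=\frac1{2\pi}\int f(x)\cos jx\,dx\sim H(2H-1)j^{2H-2}$, where
\[
f(x)=4\pi C_H(1-\cos x)\sum_{j\in\mathbb Z}|x+2\pi j|^{-1-2H}\asymp|x|^{1-2H},\qquad|x|\le\pi.
\]
Let $s_n$ be $\sqrt n$, $\sqrt{n\log n}$ or $n^{2H-1}$ according as $H<3/4$, $H=3/4$ or $H>3/4$. Then $\tau_n=nh^{2-2H}/s_n$. Define $S(Z)\in\R^m$ by
\[
S_j(Z)=\sum_{k=j+1}^n\big(\zeta_k(Z)\zeta_{k-j}(Z)-\rho(j)\big),\qquad0\le j<m.
\]
The class $\mathcal Z_n(m,\delta)$ consists of the noises with the following properties.
\begin{itemize}
\item[(Z1)] $EZ_{jh}^2=(jh)^{2H}$ for $1\le j\le m$. Equivalently, $ES(Z)=0$.
\item[(Z2)] $Z$ can be coupled with $B$ so that $(Z,B)$ has stationary increments and $\|Z_t-B_t\|_4\le\delta t^H$ for $0\le t\le1$.
\item[(Z3)] $\Cov S(Z)\le\Cov S(B)+\delta s_n^2I$ as symmetric matrices.
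\end{itemize}
Condition (Z1) is the exact knowledge of the noise. The other two keep it close to fBm.

For an even measurable $g$ with $\|g\|_\infty\le1/2$, let $G^g$ be the centred Gaussian noise with
\[
E(G_t^g)^2=2C_H\int(1-\cos\lambda t)|\lambda|^{-1-2H}(1+g(\lambda))\,d\lambda,
\]
so that $G^0=B$. For $0<\delta\le1/2$ put
\[
\mathcal G(\ell,\delta)=\{G^g:\ \|g\|_\infty\le\delta,\ E(G^g_t)^2=t^{2H}\text{ for all }t\in[0,\ell]\}.
\]
If $Z\in\mathcal G(\ell,\delta)$, then $(Z_{s+t}-Z_s)_{0\le t\le\ell}$ is an fBm for every $s$.

Let $p(x)=\sum_{j=0}^{m-1}p_j\cos jx$ satisfy $p(0)=1$. Put $e_k(\vartheta)=\Delta_kX-hb(X_{t_{k-1}},\vartheta)$ and
\[
Q_n^p(\vartheta)=\frac1{nh^2}\sum_{j=0}^{m-1}p_j\sum_{k=j+1}^n\big(e_k(\vartheta)e_{k-j}(\vartheta)-\sigma^2h^{2H}\rho(j)\big),\qquad\theta_n^p\in\arg\min_{\Theta}|Q_n^p|.
\]
The choice $p=1$ gives the LSE. From now on, $p$ minimises $\int f^2p^2$ if $H<3/4$, and $p=1$ if $H\ge3/4$. Set
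\[
v_m=\frac1\pi\int f^2p^2\quad(H<3/4),\qquad v_m=\frac9{16}\quad(H=3/4),\qquad V_m=\frac{\sigma^4v_m}{\Lambda'(\theta_0)^2}.
\]
The local risk of an estimator $\hat\theta$, that is, of any measurable function of the data, is
\[
R_n(\hat\theta;\delta,M)=\sup_{\theta\in\Theta,\,|\theta-\theta_0|\le\delta}\ \sup_{Z\in\mathcal Z_n(m,\delta)}E_{\theta,Z}\big[M\wedge\tau_n^2(\hat\theta-\theta)^2\big].
\]

\begin{theo}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and fix $m\ge1$. If $H\le3/4$, then
\begin{align}
\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta}R_n(\hat\theta;\delta,M)&\ge V_m\quad\text{for every }\delta>0,\label{lower}\\
\lim_{\delta\downarrow0}\limsup_{n\to\infty}R_n(\theta_n^p;\delta,M)&\le V_m\quad\text{for every }M>0.\label{upper}
\end{align}
If $H>3/4$, then \eqref{lower} and \eqref{upper} hold with a positive and a finite constant, respectively, in place of $V_m$. These constants do not depend on $\delta$ or $M$.
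\end{theo}

Since $\mathcal Z_n(m,\delta)\subset\mathcal Z_n(1,\delta)$, the LSE has the optimal rate for every fixed $m$. For $H<3/4$ its asymptotic variance is $V_1=2\sigma^4\sum_{j\in\mathbb Z}\rho(j)^2/\Lambda'(\theta_0)^2$. We derive this value below; the constant printed in \cite{SN} has different powers of $\sigma$ and of the series. If $b$ is odd in $x$, the noises used to prove \eqref{lower} are symmetric, so the bound also holds for centred noises. For other drifts we make no claim about the centred subclass.

For linear drift, much more knowledge of the noise brings no gain.

\begin{theo}\label{gauss}
Let $b(x,\theta)=-\theta x$, $\Theta\subset(0,\infty)$ and $H\le3/4$. Suppose that Assumption \ref{A3} holds, and fix $m\ge1$. Then \eqref{lower} and \eqref{upper} remain true when $\mathcal Z_n(m,\delta)$ is replaced by $\mathcal G(mh,\delta)$, $0<\delta\le1/2$.
\end{theo}

In the last result the window may contain any number of steps.

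\begin{theo}\label{window}
Let $b(x,\theta)=-\theta x$, $\Theta\subset(0,\infty)$, $H\in(1/2,1)$ and $0<\delta\le1/2$. There is $h_0>0$ such that, whenever $h\le h_0$, $T\ge2$ and $\ell=mh\le1$ with $m\in\mathbb N$,
\[
\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ Z\in\mathcal G(\ell,\delta)}E_{\theta,Z}(\hat\theta-\theta)^2\asymp\frac1{(1+r)^2},\qquad
r=\begin{cases}\tau(T,\ell),&m=1,\\ \tau(T,\ell)+\sqrt{T\ell^3},&m\ge2.\end{cases}
\]
The constants and $h_0$ depend only on $\Theta,\sigma,H,\delta$.
\end{theo}

Take $h=\kappa n^{-\alpha}$ with $0<\alpha<1$ in this model. For $m=1$ the rate $\tau_n$ is attainable and optimal also when $\alpha\le1/2$. If $m$ is fixed and $\alpha\ge\frac1{4(1-H)}$, no estimator is uniformly consistent. If $H>3/4$ and $m\ge2$ is fixed, then $\tau_n$ can be beaten exactly when $\alpha<1-\frac3{4H}$. For every $H$, the rate $\sqrt T$ is attainable exactly when $\ell$ stays bounded away from zero.

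\section{Ergodic theorem and Gaussian estimates}

Assumption \ref{A1} is in force from here on. The following construction is standard for fBm \cite{GKN}. We need it uniformly in the noise.

\begin{prop}\label{stat}
For each $\theta$ and each noise $Z$, equation \eqref{SDE} has a unique solution on $\R$ that is bounded in $L^4$. It is a function of $Z$ that commutes with time shifts. Let $X,X'$ be the solutions for $(\theta,Z)$ and $(\theta',Z')$, where $(Z,Z')$ has stationary increments and $\|Z_t\|_4+\|Z_t'\|_4\lesssim t^H$ on $[0,1]$. Then
\[
\|X_t\|_4\lesssim1,\quad\|X_t-X_s\|_4\lesssim|t-s|^H,\quad\|X_t-X_t'\|_4\lesssim|\theta-\theta'|+\sup_{0\le s\le1}\|Z_s-Z'_s\|_4.
\]
\end{prop}
\begin{proof}
For any two solutions on $[t',t]$, put $D=X-X'$ and $W=Z-Z'$. Then
\[
dD_s=A_sD_s\,ds+(b(X_s',\theta)-b(X_s',\theta'))\,ds+\sigma\,dW_s,\qquad-C\le A_s\le-c.
\]
Variation of constants and integration by parts give
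\begin{equation}\label{contract}
|D_t|\lesssim e^{-c(t-t')}\big(|D_{t'}|+|W_t-W_{t'}|\big)+\int_{t'}^te^{-c(t-s)}\big(|W_t-W_s|+|\theta-\theta'|\langle X'_s\rangle\big)ds.
\end{equation}
Comparison with the noiseless equation shows that the solutions started from $0$ at time $t'$ are bounded in $L^4$. By \eqref{contract} with $W=0$, they converge as $t'\to-\infty$, and the limit is the only solution bounded in $L^4$. The estimates follow from \eqref{SDE} and \eqref{contract}.
\end{proof}

Write $\Lambda_n(\vartheta)=n^{-1}\sum_{k=1}^nb(X_{t_{k-1}},\vartheta)^2$.

\begin{lemm}\label{erg}
Let $h\to0$, $T\to\infty$ and $\delta_n\to0$. Then $\sup_\Theta(|\Lambda_n-\Lambda|+|\Lambda_n'-\Lambda'|)\to0$ in $L^2$, uniformly over $|\theta-\theta_0|\le\delta_n$ and noises satisfying {\rm(Z2)} with $\delta=\delta_n$.
\end{lemm}
\begin{proof}
Let $F$ be $b^2$ or $\partial_\theta(b^2)$. Then $|F(x,\vartheta)-F(y,\vartheta)|\lesssim(\langle x\rangle+\langle y\rangle)|x-y|$. By Proposition \ref{stat}, we may replace $n^{-1}\sum_kF(X_{t_{k-1}},\vartheta)$ by $T^{-1}\int_0^TF(\bar X_s,\vartheta)ds$. The supremum over $\vartheta$ of the error is $O(\delta_n+h^H)$ in $L^2$. The increments of $B$ are ergodic, so the mean ergodic theorem gives convergence for each $\vartheta$. The bound $|\partial_\theta F|\lesssim\langle x\rangle^2$ makes it uniform.
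\end{proof}

We realise all the $G^g$ as spectral integrals against one white noise. They then have jointly stationary increments, and
\begin{equation}\label{couple}
\|G_t^g-G_t^{g'}\|_4^2\lesssim\int k_t(g-g')^2d\lambda,\qquad k_t(\lambda)=\frac{1\wedge t^2\lambda^2}{|\lambda|^{1+2H}},\qquad\int k_t\asymp t^{2H}.
\end{equation}
For centred Gaussian vectors $\xi,\xi'$ and a symmetric matrix $A$, we also have
\begin{equation}\label{mono}
\Cov\xi\le K\Cov\xi'\quad\Longrightarrow\quad\Var(\xi^\top A\xi)\le K^2\Var(\xi'^\top A\xi'),
\end{equation}
because the variance under covariance $\Sigma$ is $2\|\Sigma^{1/2}A\Sigma^{1/2}\|_{HS}^2$.

The next lemma reduces the data to the increments of the noise on the grid.

\begin{lemm}\label{euler}
Let $T\to\infty$, $nh^2\to0$ and $n'=\lceil n/\sqrt T\rceil$. There are Markov kernels $\mathsf K_{n,\theta}$, not depending on $g$, with the following property. The law of the data under $(\theta,G^g)$ is within $o(1)$ in total variation of the image under $\mathsf K_{n,\theta}$ of the law of $(\zeta_k(G^g))_{-n'<k\le n}$, uniformly in $\theta\in\Theta$ and $\|g\|_\infty\le1/2$.
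\end{lemm}
\begin{proof}
Write $G=G^g$ and $\zeta=(\zeta_k(G))_{1\le k\le n}$. A function $\psi$ with $\psi(0)=0$ and $\psi'\in C_c^\infty$ lies in the Cameron--Martin space of $G$, with squared norm $\asymp\int|\widehat{\psi'}|^2|\lambda|^{2H-1}d\lambda$. If finitely many such $\psi_k$ have an invertible Gram matrix $A$, then $G=G'+\sum y_k\psi_k$, where $y\sim N(0,A^{-1})$ is independent of $G'$. Fix a nonnegative $\chi_0\in C_c^\infty(0,1)$ with integral one.

First take $\psi_k'(t)=h^{H-1}\chi_0(t/h-k+1)$ for $1\le k\le n$. Scaling and the bound $|x|^{2H-1}\le1+x^2$ give $A\lesssim I$. Given $G'$, the value $X_0$ is fixed and $\zeta$ is a translate of $y$. Moreover,
\[
\frac{e_k(\theta)}{\sigma h^H}=\zeta_k+U_k(y),\qquad U_k=\frac1{\sigma h^H}\int_{t_{k-1}}^{t_k}\big(b(X_s,\theta)-b(X_{t_{k-1}},\theta)\big)ds.
\]
Here $EU_k^2\lesssim h^2$, and $U_k$ is a function of $y_1,\dots,y_k$ with bounded derivatives. Since $\partial_kX_{t_{k-1}}=0$ and $|\partial_kX_s|\le\sigma h^H$, we have $|\partial_kU_k|\lesssim h$. Thus $y\mapsto y+U(y)$ is a triangular diffeomorphism for small $h$. The Kullback--Leibler divergence of the law of $y+U(y)$ from that of $y$, averaged over $G'$, equals
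\[
E\Big[y^\top AU+\tfrac12U^\top AU-\sum_k\log(1+\partial_kU_k)\Big].
\]
Gaussian integration by parts gives $Ey^\top AU=E\sum_k\partial_kU_k$, so this divergence is $O(nh^2)$. By Pinsker's inequality, the data are within $o(1)$ in total variation of the Euler scheme computed from $(X_0,\zeta)$.

It remains to simulate $X_0$. Use the decomposition again, now with the single function $\psi'=\chi_0(\cdot+1)$. Then $\Var y\asymp1$, and $X_{-1}$ and $\zeta$ are functions of $G'$. Given $G'$, we have $X_0=F(y)$, where
\[
F'(y)=\sigma\int_{-1}^0\exp\Big(\int_s^0\partial_xb(X_t,\theta)dt\Big)\psi'(s)\,ds\asymp1,\qquad|F''|\lesssim1.
\]
The conditional density of $X_0$ therefore has uniformly bounded variation. Adding $\varepsilon\xi$ to $X_0$, with $\xi$ an independent standard normal variable, changes the law of $(X_0,\zeta)$ by $O(\varepsilon)$.

Let $\tilde X$ start from $0$ at time $-n'h$ and be driven by the piecewise linear interpolation of $G$ on the grid. By \eqref{contract}, $E|X_0-\tilde X_0|\lesssim\varepsilon^2$ for the choice $\varepsilon^2=h^H+e^{-c\sqrt T}$. Replacing $X_0+\varepsilon\xi$ by $\tilde X_0+\varepsilon\xi$ thus costs another $O(\varepsilon)$. The kernel $\mathsf K_{n,\theta}$ draws $\tilde X_0+\varepsilon\xi$ and runs the Euler scheme from it.
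\end{proof}

Let $\Sigma_N(w)$ be the $N\times N$ matrix with entries $\frac1{2\pi}\int w(x)\cos((j-k)x)\,dx$.

\begin{lemm}\label{toep}
Let $w>0$ be even and $2\pi$-periodic. Suppose that, for an integer $L\ge1$ and all $0<y\le x\le\pi$,
\begin{equation}\label{W}
w(x)\le Lw(y),\qquad\Big|\log\frac{w(x)}{w(y)}\Big|\le L\log\frac xy,\qquad N\int_0^{1/N}w\le Lw(1/N).
\end{equation}
If $\gamma$ is even, periodic and bounded, the eigenvalues $\nu_i$ of $\Sigma_N(w)^{-1}\Sigma_N(w\gamma)$ satisfy, for every $\varepsilon>0$,
\[
\max_i|\nu_i|\le\|\gamma\|_\infty,\qquad\sum_i\nu_i^2\le(1+\varepsilon)\frac N{2\pi}\int\gamma^2+C_{\varepsilon,L}\|\gamma\|_\infty^2.
\]
If $\|\gamma\|_\infty\le1/2$, the divergence of $N(0,\Sigma_N(w+w\gamma))$ from $N(0,\Sigma_N(w))$ is at most $\frac12\sum_i\nu_i^2$.
\end{lemm}
\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2(w\,dx/2\pi)$ onto the polynomials in $e^{ix}$ of degree less than $N$. The $\nu_i$ are the eigenvalues of $\Pi\gamma\Pi$ on that space. This gives the first bound, and also
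\[
\sum\nu_i^2\le\|\gamma\Pi\|_{HS}^2=\frac1{2\pi}\int\gamma^2Kw,\qquad K(x)=\sup_{\deg P<N}\frac{|P(x)|^2}{\frac1{2\pi}\int|P|^2w}.
\]
Fix $x\in[-\pi,\pi]$ and $\eta\in(0,1)$. Put $D=\lceil\eta N\rceil$ and $q(y)=(D^{-1}\sum_{k=0}^{D-1}e^{ik(y-x)})^L$. If $d$ is the distance from $y$ to $x$ on the circle, then $|q(y)|^2\le(1\wedge\frac\pi{\eta Nd})^L$. Since $q(x)=1$, the Cauchy--Schwarz inequality for the coefficients of $Pq$ gives
\[
K(x)\le(1+L\eta)N\sup_y|q(y)|^2/w(y).
\]
Let $x^*=|x|\vee N^{-1}$. By \eqref{W}, $w(x^*)/w(y)\le L(1+d/x^*)^L$. Hence $K(x)w(x^*)\le C_{\eta,L}N$ for all $x$. With the last condition in \eqref{W}, this gives $\int_{|x|<A/N}Kw\le C_{A,\eta,L}$ for each $A\ge1$.

Now let $|x|\ge A/N$. If $d\le\eta|x|$, then $w(x)/w(y)\le(1-\eta)^{-L}$. Otherwise
\[
|q(y)|^2w(x)/w(y)\le L\big(2\pi/(\eta^2A)\big)^L,
\]
which is at most one for large $A$. So $K(x)w(x)\le(1+L\eta)(1-\eta)^{-L}N$, and the second bound follows by taking $\eta$ small. Finally, the divergence equals $\frac12\sum(\nu_i-\log(1+\nu_i))$.
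\end{proof}

The density $f$ satisfies \eqref{W} with $L$ independent of $N$, since $f\asymp|x|^{1-2H}$ and $|f'/f|\le5/|x|$.

The last lemma controls the spectrum when a covariance is changed on a window.

\begin{lemm}\label{cut}
Fix an even $\chi\in C_c^\infty(\R)$ and $q\in(1,5]$. Let $F(x,s)$ be smooth and even in $s$. On the support of $\chi$, suppose that the $s$-derivatives of orders $0,\dots,6$ of $F$ are $O(\omega(x))$ for $|x|\le1$, and that those of $F(x,s)-\cos xs$ are $O(1)$ for $|x|>1$. Let $|u(\mu)|\le K|\mu|^{-q}$ for $|\mu|>1/\ell$, and suppose that
\[
K^*=K\ell^q+\ell\int_{|\mu|\le1/\ell}\omega(\ell\mu)|u(\mu)|\,d\mu<\infty.
\]
Then there is an even function $\tilde u$ with $|\tilde u(\lambda)|\lesssim K^*\langle\ell\lambda\rangle^{-q}$ such that
\[
\chi(t/\ell)\int F(\ell\mu,t/\ell)u(\mu)\,d\mu=\int\tilde u(\lambda)\cos\lambda t\,d\lambda.
\]
\end{lemm}
\begin{proof}
By integration by parts, the Fourier transform of $\chi F(x,\cdot)$ at $y$ is $O(\omega(x)\langle y\rangle^{-6})$ for $|x|\le1$. For $|x|>1$ it is $O(\langle y\rangle^{-6}+\langle y-x\rangle^{-6}+\langle y+x\rangle^{-6})$. To obtain $\tilde u(\lambda)$, put $x=\ell\mu$ and $y=\ell\lambda$ and integrate against $\frac\ell{2\pi}u(\mu)d\mu$. The bound follows from $\langle\cdot\rangle^{-6}*\langle\cdot\rangle^{-q}\lesssim\langle\cdot\rangle^{-q}$.
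\end{proof}

\section{Proofs}

Until the proof of Theorem \ref{window}, $m$ is fixed and Assumptions \ref{A1}--\ref{A3} hold. Put $\epsilon_n=h^{2H-1}+T^{-1}$. We have $\tau_n\to\infty$, $\tau_nh^{2H-1}\lesssim\sqrt n\,h\to0$ and $\tau_n\lesssim\sqrt T$. In particular, $\tau_n\epsilon_n\to0$.

The first lemma is a quantitative form of the telescoping argument of \cite{NT}.

\begin{lemm}\label{expand}
Let $X$ be the stationary solution for $(\theta,Z)$, where $\|Z_t\|_4\lesssim t^H$ on $[0,1]$. For $0\le j<m$,
\[
\frac1{nh^2}\sum_{k=j+1}^n\big(e_k(\vartheta)e_{k-j}(\vartheta)-\sigma^2\Delta_kZ\Delta_{k-j}Z\big)=\Lambda_n(\vartheta)-\Lambda_n(\theta)+\mathcal E(\vartheta),
\]
where $\|\sup_\Theta|\mathcal E|\|_2\lesssim\epsilon_n$. If $e_k(\vartheta)$ is replaced by $\bar e_k(\vartheta)=\Delta_kX-\int_{t_{k-1}}^{t_k}b(X_s,\vartheta)ds$, then
\[
\|\mathcal E(\vartheta)\|_2\lesssim|\vartheta-\theta|\epsilon_n,\qquad|E\mathcal E(\vartheta)|\lesssim|\vartheta-\theta|h^{2H-1}.
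\]
\end{lemm}
\begin{proof}
Let $\phi=b(\cdot,\theta)-b(\cdot,\vartheta)$, $\Phi(x)=\int_0^x\phi$, $\phi_k=\phi(X_{t_{k-1}})$ and $b_k=b(X_{t_{k-1}},\theta)$. In $L^4$ we have $e_k=\sigma\Delta_kZ+h\phi_k+O(h^{1+H})$ and $\phi_k-\phi_{k-j}=O(h^H)$. These estimates and Taylor's formula for $\Phi$ give, in $L^2$,
\begin{align*}
e_ke_{k-j}-\sigma^2\Delta_kZ\Delta_{k-j}Z&=h\sigma(\phi_k\Delta_kZ+\phi_{k-j}\Delta_{k-j}Z)+h^2\phi_k^2+O(h^{1+2H}),\\
\sigma\phi_k\Delta_kZ&=\Phi(X_{t_k})-\Phi(X_{t_{k-1}})-hb_k\phi_k+O(h^{2H}).
\end{align*}
Sum over $k$, divide by $nh^2$, and use $\phi_k^2-2b_k\phi_k=b(X_{t_{k-1}},\vartheta)^2-b_k^2$. The $\Phi$ terms telescope to $O(T^{-1})$ and have mean zero by stationarity. The omitted end terms are $O(n^{-1})=O(h^{2H-1})$. All errors are dominated by variables that do not depend on $\vartheta$.

For $\bar e_k=\sigma\Delta_kZ+\int_{t_{k-1}}^{t_k}\phi(X_s)ds$, the same computation applies. Every error then carries the factor $|\phi(0)|+\|\phi'\|_\infty\lesssim|\vartheta-\theta|$.
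\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Wick's formula gives
\[
\Cov(S_i(B),S_j(B))=\sum_{k,l}\big(\rho(k-l)\rho(k-l-i+j)+\rho(k-l+j)\rho(k-l-i)\big).
\]
After division by $s_n^2$, this tends to $\frac1\pi\int f^2\cos ix\cos jx\,dx$ if $H<3/4$, and to $4(3/8)^2=9/16$ if $H=3/4$. It stays bounded if $H>3/4$.

It suffices to consider any sequence of pairs $(\theta,Z)$ with $|\theta-\theta_0|\le\delta_n$, $Z\in\mathcal Z_n(m,\delta_n)$ and $\delta_n\to0$. Put $\xi_n=\sigma^2s_n^{-1}\sum_jp_jS_j(Z)$. By (Z1) and (Z3), $\limsup E\xi_n^2$ is at most $\sigma^4v_m$ if $H\le3/4$, and at most a fixed constant otherwise. Lemma \ref{expand} gives, uniformly in $\vartheta$,
\[
Q_n^p(\vartheta)=\tau_n^{-1}\xi_n+\Lambda_n(\vartheta)-\Lambda_n(\theta)+o_P(\tau_n^{-1}).
\]
By Lemma \ref{erg}, the right side is $o_P(\tau_n^{-1})$ at $\vartheta=\theta-\xi_n/(\tau_n\Lambda'(\theta_0))$. Hence $Q_n^p(\theta_n^p)=o_P(\tau_n^{-1})$. It follows that $\Lambda(\theta_n^p)\to\Lambda(\theta_0)$, and so $\theta_n^p\to\theta_0$, in probability. The mean value theorem now yields
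\[
\tau_n(\theta_n^p-\theta)=-\xi_n/\Lambda'(\theta_0)+o_P(1).
\]
Since $x\mapsto M\wedge x^2$ is bounded and Lipschitz, \eqref{upper} follows.
\end{proof}

For the lower bound we perturb the spectrum in the direction of the $2\pi$-periodic function
\[
\gamma_n(x)=s_n^{-1}f(x)p(x)1_{\{|x|\ge1/n\}},\qquad|x|\le\pi.
\]
We have $\|\gamma_n\|_\infty\lesssim n^{2H-1}/s_n$, which tends to zero if $H\le3/4$ and is bounded otherwise. Put $c_{n,j}=\frac1{2\pi}\int f\gamma_n\cos jx\,dx$. There is $v>0$, equal to $v_m$ if $H\le3/4$, such that
\begin{equation}\label{gam}
\frac n{2\pi}\int\gamma_n^2\to\frac v2,\qquad\frac{nc_{n,0}}{s_n}\to\frac v2,\qquad c_{n,j}-c_{n,0}=o(n^{-1/2})\quad(0\le j<m).
\end{equation}
For $H<3/4$ this follows from the first-order condition for $p$, which is $\int f^2p\cos jx\,dx=\int f^2p^2$ for $0\le j<m$. For $H\ge3/4$ it follows from $f(x)\sim2\pi C_H|x|^{1-2H}$ at zero, $\int f^2(1-\cos jx)dx<\infty$ and $\sqrt n=o(s_n)$. At $H=3/4$ one has $(2\pi C_H)^2=9\pi/32$, which gives $v=9/16$.

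Call every real $a$ \emph{admissible} if $H\le3/4$. If $H>3/4$, require $a\le0$ and $|a|\sup_n\|\gamma_n\|_\infty\le1/4$. Put
\[
z_a=-\frac{\sigma^2v}{2\Lambda'(\theta_0)}\,a,\qquad\mathsf P_{n,a}=N\big(0,\Sigma_{n+n'}(f+af\gamma_n)\big).
\]

\begin{lemm}\label{least}
Fix an admissible $a$. There are $\delta_n\to0$, parameters $\theta_{n,a}=\theta_0+(z_a+o(1))/\tau_n$ and noises $Z^{n,a}\in\mathcal Z_n(m,\delta_n)$, defined for large $n$, such that the law of the data under $(\theta_{n,a},Z^{n,a})$ is within $o(1)$ in total variation of $\mathsf K_{n,\theta_0}\mathsf P_{n,a}$.
\end{lemm}
\begin{proof}
We construct a family of pairs indexed by the box
\[
|z-z_a|\le1,\qquad|\beta_j|\le n^{-1/2}\quad(0\le j<m),
\]
and select one that satisfies (Z1) exactly. All estimates are uniform on this box. Put
\[
q_\beta(x)=\beta_0+2\sum_{j=1}^{m-1}\beta_j\cos jx,\qquad\gamma=a\gamma_n+q_\beta/f,\qquad G=G^{\gamma(h\,\cdot)}.
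\]
The sequence $\zeta(G)$ has spectral density $f(1+\gamma)$. Its covariance at lag $j<m$ is therefore $\rho(j)+ac_{n,j}+\beta_j$.

We first check that
\begin{equation}\label{close}
\sup_{0<t\le1}t^{-H}\|G_t-B_t\|_4\to0.
\end{equation}
Since $|q_\beta/f|\lesssim n^{-1/2}$, it suffices by \eqref{couple} to bound $\int k_t(\lambda)\gamma_n(h\lambda)^2d\lambda$. For $|\lambda|\le\pi/h$ we have $|\gamma_n(h\lambda)|\lesssim1\wedge(T|\lambda|)^{1-2H}$. Splitting at $|\lambda|=T^{-1/2}$ shows that this range contributes $O(t^2T^{H-1}+t^{2H}T^{1-2H})$. On each remaining period, $k_t$ varies by a bounded factor. These periods together contribute $O(t^{2H}\int\gamma_n^2)=O(t^{2H}/n)$. This proves \eqref{close}.

Let $X$ be the stationary solution for $(\theta_0,G)$. Put $\theta=\theta_0+z/\tau_n$ and
\begin{equation}\label{Zdef}
Z_t=G_t+\frac1\sigma\int_0^t\big(b(X_s,\theta_0)-b(X_s,\theta)\big)ds.
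\end{equation}
Then $Z$ is a noise, and the same process $X$ is the stationary solution for $(\theta,Z)$. Since $\|Z_t-G_t\|_4\lesssim t/\tau_n$, condition (Z2) holds with $\delta=o(1)$.

We have $\sigma\Delta_kZ=\bar e_k(\theta)$. Lemmas \ref{expand} and \ref{erg}, applied to $(\theta_0,G)$, give
\begin{equation}\label{shift}
\frac{S_j(Z)-S_j(G)}{s_n}=D_n+\mathcal E_j,\qquad D_n=\frac{\tau_n}{\sigma^2}\big(\Lambda_n(\theta)-\Lambda_n(\theta_0)\big)=\frac{\Lambda'(\theta_0)}{\sigma^2}z+o_{L^2}(1),
\end{equation}
where $\|\mathcal E_j\|_2\to0$ and $|E\mathcal E_j|\lesssim h^{2H-1}$. Thus $S(Z)-S(G)$ is a constant vector plus $o_{L^2}(s_n)$. Admissibility gives $\sup\gamma\le o(1)$, so $\Cov S(G)\le(1+o(1))\Cov S(B)$ by \eqref{mono}. Hence (Z3) holds with $\delta=o(1)$.

To obtain (Z1), define
\[
F=\frac{n\,ac_{n,0}}{s_n}+ED_n,\qquad F_j=E\zeta_0(Z)\zeta_j(Z)-\rho(j)-\frac{s_n}nF\quad(0\le j<m).
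\]
These functions of $(z,\beta)$ are continuous by \eqref{couple} and Proposition \ref{stat}. Take expectations in \eqref{shift}, and use \eqref{gam} together with $s_nh^{2H-1}/n=h/\tau_n=o(n^{-1/2})$. We find
\[
F=\sigma^{-2}\Lambda'(\theta_0)(z-z_a)+o(1),\qquad F_j=\beta_j+o(n^{-1/2}).
\]
For large $n$, each of these $m+1$ functions has opposite signs on the corresponding pair of opposite faces of the box. By the Poincar\'e--Miranda theorem they have a common zero. At that point (Z1) holds, $z=z_a+o(1)$ and $\beta=o(n^{-1/2})$. This defines $(\theta_{n,a},Z^{n,a})$.

Finally, apply Lemma \ref{euler} to $(\theta_0,G)$. The covariance matrix of the increments differs from that of $\mathsf P_{n,a}$ by $\Sigma_{n+n'}(q_\beta)$, whose Hilbert--Schmidt norm is $O(\sqrt n|\beta|)=o(1)$. Both matrices are bounded below by a positive multiple of $I$, because $f\gtrsim1$. The two Gaussian laws are therefore within $o(1)$ in total variation.
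\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $\hat\theta_n$ be any estimators. Composing $\tau_n(\hat\theta_n-\theta_0)$ with $\mathsf K_{n,\theta_0}$ gives randomised statistics $\hat z_n$ in the experiment $(\mathsf P_{n,a})_a$. By Lemma \ref{least}, for every finite set $\mathcal A$ of admissible values,
\begin{equation}\label{reduce}
R_n(\hat\theta_n;\delta,M)\ge\max_{a\in\mathcal A}\mathsf E_{n,a}\big[M\wedge(\hat z_n-z_a)^2\big]-o(1).
\end{equation}
Let $\nu_i$ be the eigenvalues in Lemma \ref{toep} for $w=f$, $\gamma=\gamma_n$ and $N=n+n'\sim n$. After a linear change of coordinates that does not depend on $a$, the law $\mathsf P_{n,a}$ is the product of the laws $N(0,1+a\nu_i)$.

If $H>3/4$, then $\sum\nu_i^2\lesssim1$. For a small fixed $a<0$, the total variation distance between $\mathsf P_{n,0}$ and $\mathsf P_{n,a}$ is at most $1/2$. With $\mathcal A=\{0,a\}$, the maximum in \eqref{reduce} is then at least $\frac14(M\wedge z_a^2/4)$, as required.

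If $H\le3/4$, then $\max|\nu_i|\to0$ and $\limsup\sum\nu_i^2\le v_m/2$. Pass to a subsequence along which the risk tends to its lower limit and $\frac12\sum\nu_i^2\to I_0\le v_m/4$. Under $\mathsf P_{n,0}$, with independent standard normal $\xi_i$,
\[
\log\frac{d\mathsf P_{n,a}}{d\mathsf P_{n,0}}=\frac a2\sum_i\nu_i(\xi_i^2-1)-\frac{a^2}2I_0+o_P(1).
\]
By Lindeberg's theorem the experiment is LAN with information $I_0$. Adjoin an independent observation with law $N(a\sqrt{v_m/4-I_0},1)$, so that the information becomes $I=v_m/4$.

The H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} states that, in a LAN experiment with information $I>0$, any statistics $\hat z_n$ and any real $k$ satisfy
\[
\sup_{\mathcal A\text{ finite}}\liminf_n\max_{a\in\mathcal A}\mathsf E_{n,a}\big[M\wedge(\hat z_n-ka)^2\big]\ge E\big[M\wedge k^2\xi_1^2/I\big].
\]
For $ka=z_a$ we have $k^2/I=V_m$. Letting $M\to\infty$ proves \eqref{lower}.
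\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
By \eqref{couple} and \eqref{mono}, $\mathcal G(mh,\delta)\subset\mathcal Z_n(m,C\delta)$. This gives the upper bound.

For linear drift, \eqref{Zdef} shows that $Z=Z^{n,a}$ has the law of $G^g$, where
\[
1+g(\lambda)=(1+\gamma(h\lambda))\,\frac{\theta_{n,a}^2+\lambda^2}{\theta_0^2+\lambda^2}.
\]
Since $H\le3/4$, we have $\eta:=\|g\|_\infty\to0$. We now correct the variance of $Z$ between the grid points.

Let $\chi$ be smooth and even, equal to one on $[-m,m]$ and supported in $(-m-1,m+1)$. Apply Lemma \ref{cut} with $\ell=h$, $F=\cos xs-1$, $\omega(x)=x^2$, $q=1+2H$ and $u(\mu)=2C_H|\mu|^{-1-2H}g(\mu)$. It gives
\[
\chi(t/h)\big(|t|^{2H}-EZ_t^2\big)=\int\tilde u(\lambda)\cos\lambda t\,d\lambda,\qquad|\tilde u(\lambda)|\lesssim\eta|\lambda|^{-1-2H}.
\]
Setting $t=0$ shows that $\int\tilde u=0$. Hence $g'=g-|\lambda|^{1+2H}\tilde u/(2C_H)$ satisfies $\|g'\|_\infty\lesssim\eta$ and
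\[
E(G_t^{g'})^2=EZ_t^2+\chi(t/h)\big(|t|^{2H}-EZ_t^2\big).
\]
So $G^{g'}\in\mathcal G(mh,\delta)$ for large $n$. By (Z1), the last term vanishes on $h\mathbb Z$. Thus $\zeta(G^{g'})$ and $\zeta(Z)$ have the same law. By Lemma \ref{euler}, replacing $Z^{n,a}$ by $G^{g'}$ changes the law of the data by $o(1)$. Therefore \eqref{reduce}, and with it \eqref{lower}, holds for the Gaussian class.
\end{proof}

In the rest of the paper, constants do not depend on $m$, $h$ or $T$. Under $(\theta,G^g)$ and linear drift, $X$ is centred Gaussian with covariance
\[
\int\varphi_\theta(\lambda)(1+g(\lambda))\cos\lambda t\,d\lambda,\qquad\varphi_\theta(\lambda)=\frac{\sigma^2C_H|\lambda|^{1-2H}}{\theta^2+\lambda^2}.
\]
Write $\mathcal C_\theta(t)$ for this covariance when $g=0$.

\begin{proof}[Proof of the lower bound in Theorem \ref{window}]
The construction rests on one observation. If the covariance of $X$ under $(\theta,Z)$ equals $\mathcal C_\theta(t)+k\cosh\theta t$ on $[-\ell,\ell]$ for some constant $k$, then $EZ_t^2=t^{2H}$ on $[0,\ell]$. Indeed, $\sigma Z_t=X_t-X_0+\theta\int_0^tX_sds$, and this linear functional annihilates the function $e^{-\theta s}$. So the kernel
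\[
2\cosh\theta(s-s')=e^{\theta s}e^{-\theta s'}+e^{-\theta s}e^{\theta s'}
\]
contributes nothing to its variance.

Write $\tau=\tau(T,\ell)$. Let $\theta=\theta_0+\varepsilon$, where $\varepsilon=c_0/(1+r)$ and $c_0$ is small. Put
\[
g_0(\lambda)=|\lambda|^{1-2H}1_{\{1/T\le|\lambda|\le1/\ell\}},\qquad J=\int g_0^2.
\]
Since $T/\ell\ge2$, we have $J\asymp T/\tau^2$ and $J\gtrsim T^{4H-3}+\ell^{4H-3}$. Let
\[
u=\varphi_{\theta_0}(1+ag_0)-\varphi_\theta,\qquad D(t)=\int u(\lambda)\cos\lambda t\,d\lambda.
\]
Choose $a$ so that $D(\ell)=D(0)\cosh\theta\ell$. This means $\int Wu=0$, where $W(\lambda)=\ell^{-2}(\cosh\theta\ell-\cos\lambda\ell)$. We have $0<W\lesssim\langle\lambda\rangle^2$ everywhere and $W\asymp\langle\lambda\rangle^2$ for $|\lambda|\le1/\ell$. Also $|\varphi_\theta-\varphi_{\theta_0}|\lesssim\varepsilon|\lambda|^{1-2H}\langle\lambda\rangle^{-4}$. Consequently $\int W\varphi_{\theta_0}g_0\asymp J$, the number $a$ exists, and $|a|\lesssim\varepsilon/J$.

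Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and supported in $(-2,2)$. Apply Lemma \ref{cut} with
\[
F(x,s)=\cos xs-\cosh\theta\ell s-s^2(\cos x-\cosh\theta\ell).
\]
The terms of degree zero and two in $(x,\ell)$ cancel, so we may take $\omega(x)=x^4+\ell^4$. We may also take $q=3+2H$ and $K\lesssim\varepsilon$. Then
\[
K^*\lesssim\varepsilon\ell^{3+2H}+\ell^5\big(\varepsilon\ell^{2H-2}+|a|J+|a|\ell^{4H-5}\big)\lesssim\varepsilon\ell^{3+2H}+|a|\ell^{4H}.
\]
By the choice of $a$, and because $\varphi_{\theta_0}(\lambda)\gtrsim\ell^{1+2H}\langle\ell\lambda\rangle^{-1-2H}$, the lemma gives
\begin{equation}\label{corr}
\chi(t/\ell)\big(D(t)-D(0)\cosh\theta t\big)=\int\tilde u(\lambda)\cos\lambda t\,d\lambda,\qquad\frac{|\tilde u(\lambda)|}{\varphi_{\theta_0}(\lambda)}\lesssim\frac{\varepsilon\ell^2+|a|\ell^{2H-1}}{\langle\ell\lambda\rangle^2}.
\end{equation}
Put $g_1=ag_0-\tilde u/\varphi_{\theta_0}$. The bounds on $J$ imply
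\begin{equation}\label{g1}
\begin{gathered}
\|ag_0\|_\infty+\|g_1\|_\infty\lesssim|a|T^{2H-1}+\varepsilon\lesssim\varepsilon(1+\tau),\\
T\int(ag_0)^2\lesssim\varepsilon^2\tau^2,\qquad T\int g_1^2\lesssim\varepsilon^2(\tau^2+T\ell^3).
\end{gathered}
\end{equation}
Define $g_2$ by $\varphi_\theta(1+g_2)=\varphi_{\theta_0}(1+g_1)=\varphi_\theta+u-\tilde u$. Then $\|g_2\|_\infty\lesssim c_0$. Under $(\theta,G^{g_2})$, the covariance of $X$ on $[-\ell,\ell]$ is $\mathcal C_\theta(t)+D(0)\cosh\theta t$. Hence $G^{g_2}\in\mathcal G(\ell,\delta)$ if $c_0$ is small.

We compare $(\theta,G^{g_2})$ with $(\theta_0,B)$. Under the latter, the data have spectral density
\[
w(x)=\frac{2\pi}h\sum_{j\in\mathbb Z}\varphi_{\theta_0}\Big(\frac{x+2\pi j}h\Big)\asymp\frac{h^{2H}|x|^{1-2H}}{h^2+x^2},\qquad|x|\le\pi.
\]
Termwise differentiation gives $|w'/w|\le3/|x|$. Since $1/(n+1)\le h$, condition \eqref{W} holds for $N=n+1$ with a uniform $L$.

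Under $(\theta,G^{g_2})$ the spectral density is $w(1+\gamma)$, where $\gamma(x)$ is a convex combination of the values $g_1((x+2\pi j)/h)$. Thus $\|\gamma\|_\infty\le\|g_1\|_\infty$ and $\int\gamma^2\le h\int g_1^2$. If $m=1$, the function of $t$ in \eqref{corr} vanishes on $h\mathbb Z$, so $ag_0$ may replace $g_1$ in these two bounds. In both cases, Lemma \ref{toep} and \eqref{g1} bound the divergence between the two laws by $C\varepsilon^2(1+r)^2=Cc_0^2$. For small $c_0$ their total variation distance is at most $1/2$. Every estimator then has mean squared error at least $\varepsilon^2/16$ under one of them.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{window}]
We use two estimators, indexed by $i\in\{0,1\}$. The second requires $m\ge2$ and removes long memory by one more difference, as in Istas and Lang \cite{IL}.

Take $h_0\le1/2$. Let $\bar h$ be the largest multiple of $h$ not exceeding $\min\{h_0,\ell/(i+1)\}$, so that $\bar h\asymp\ell$. Put $N=\lfloor T/\bar h\rfloor-1$. For $0\le k\le N$, let $U_k=X_{k\bar h}$ if $i=0$, and $U_k=\bar h^{-H}(X_{(k+1)\bar h}-X_{k\bar h})$ if $i=1$. Define
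\[
Y_k(\vartheta)=\bar h^{-1}\big(e^{\vartheta\bar h/2}U_k-e^{-\vartheta\bar h/2}U_{k-1}\big).
\]
At the true parameter, $Y_k(\theta)$ is a linear functional of the increments of $Z$ on an interval of length $(i+1)\bar h\le\ell$. Its variance $y_i(\theta)$ is therefore the same as for $Z=B$:
\[
y_0(\theta)=\sigma^2\bar h^{2H-2}\omega_0(\theta\bar h),\qquad y_1(\theta)=\sigma^2\bar h^{-2}\omega_1(\theta\bar h),
\]
where
\[
\omega_i(y)=C_H\int_\R(2-2\cos x)^i\,\frac{2(\cosh y-\cos x)}{y^2+x^2}\,|x|^{1-2H}dx.
\]
The fraction is the squared modulus of the Fourier transform of $e^{ys}1_{\{|s|\le1/2\}}$. Its $y$-derivatives are $O(\langle x\rangle^{-2})$, locally uniformly in $y$. So $\omega_i$ is smooth and even, and
\[
\omega_1''(0)=2-2C_H\int_\R(2-2\cos x)^2|x|^{-3-2H}dx<2.
\]

Let $\hat\theta$ minimise $|\Psi|$ over $\Theta$, where $\Psi(\vartheta)=N^{-1}\sum_{k=1}^NY_k(\vartheta)^2-y_i(\vartheta)$. Then $E\Psi(\theta)=0$ and
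\[
\Psi'(\vartheta)=\frac{2\sinh\vartheta\bar h}{\bar h}\cdot\frac1N\sum_{k=1}^NU_k^2+e^{-\vartheta\bar h}\,\frac{U_N^2-U_0^2}{N\bar h}-y_i'(\vartheta).
\]
For $i=0$ we have $EU_k^2\gtrsim1$ and $y_0'=O(\bar h^{2H})$. For $i=1$ we have $EU_k^2=\sigma^2+O(\bar h^{1-H})$, so $E\Psi'(\vartheta)=\sigma^2\vartheta(2-\omega_1''(0))+O(\bar h^{1-H})$. In both cases $\inf_\Theta E\Psi'\ge2c_1$ for a constant $c_1>0$, provided that $h_0$ is small.

Next, $\Var(N^{-1}\sum U_k^2)\lesssim T^{-c_2}$ for some $c_2>0$. For $i=0$ this follows from \eqref{mono} and the bound $|\mathcal C_\theta(t)|\lesssim\langle t\rangle^{2H-2}$ of \cite{CKM}. For $i=1$ it follows from \eqref{mono}, because $(U_k)$ has spectral density $\lesssim f$. The boundary term in $\Psi'$ is $O(T^{-1})$ in $L^2$. All moments are comparable on the second Wiener chaos, so Markov's inequality gives
\[
P\big(\inf_\Theta\Psi'<c_1\big)\lesssim T^{-1}.
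\]
Outside this event, $c_1|\hat\theta-\theta|\le|\Psi(\hat\theta)-\Psi(\theta)|\le2|\Psi(\theta)|$. Hence $E(\hat\theta-\theta)^2\lesssim\Var\Psi(\theta)+T^{-1}$.

For $i=0$, the spectral density of $(Y_k(\theta))$ on $[-\pi,\pi]$ is at most a constant times
\[
\bar h^{2H-2}\sum_{j\in\mathbb Z}\frac{\bar h^2+x^2}{\bar h^2+(x+2\pi j)^2}\,|x+2\pi j|^{1-2H}\lesssim\bar h^{2H-2}f(x).
\]
By \eqref{mono}, $\Var\Psi(\theta)\lesssim\bar h^{4H-4}s_N^2/N^2\asymp\tau(T,\ell)^{-2}$. For $i=1$ this spectral density is multiplied by $\bar h^{-2H}(2-2\cos x)$ and becomes $O(\bar h^{-2})$. Then $\Var\Psi(\theta)\lesssim\bar h^{-4}/N\asymp(T\ell^3)^{-1}$. Since $r^2\lesssim T$ and $\Theta$ is bounded, the better of the available estimators has risk $O((1+r)^{-2})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABP} Alonso-Martin, P.R., Boedihardjo, H. and Papavasiliou, A. (2026). Statistical inference for fractional diffusions, arXiv:2604.03722.
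\bibitem{BK} Brouste, A. and Kleptsyna, M. (2010). Asymptotic properties of MLE for partially observed fractional diffusion system, Stat. Inference Stoch. Process., \textbf{13}, 1--13.
\bibitem{Ch} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions, J. Econometrics, \textbf{34}, 305--334.
\bibitem{CKM} Cheridito, P., Kawaguchi, H. and Maejima, M. (2003). Fractional Ornstein--Uhlenbeck processes, Electron. J. Probab., \textbf{8} (3), 1--14.
\bibitem{GKN} Garrido-Atienza, M., Kloeden, P. and Neuenkirch, A. (2009). Discretization of stationary solutions of stochastic systems driven by fractional Brownian motion, Appl. Math. Optim., \textbf{60}, 151--172.
\bibitem{GL} Genon-Catalot, V. and Lar\'edo, C. (2014). Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments, Ann. Statist., \textbf{42}, 1145--1165.
\bibitem{GRS} Giraitis, L., Robinson, P.M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence, J. Time Ser. Anal., \textbf{18}, 49--60.
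\bibitem{HR} Haress, E.M. and Richard, A. (2023). Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise, arXiv:2306.16272.
\bibitem{HNZ} Hu, Y., Nualart, D. and Zhou, H. (2019). Parameter estimation for fractional Ornstein--Uhlenbeck processes of general Hurst parameter, Stat. Inference Stoch. Process., \textbf{22}, 111--142.
\bibitem{IL} Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process, Ann. Inst. H. Poincar\'e Probab. Statist., \textbf{33}, 407--436.
\bibitem{LNT} Liu, Y., Nualart, E. and Tindel, S. (2019). LAN property for stochastic differential equations with additive fractional noise and continuous time observation, Stochastic Process. Appl., \textbf{129}, 2880--2902.
\bibitem{MNT} M\'at\'e, A., Nevai, P. and Totik, V. (1991). Szeg\H{o}'s extremum problem on the unit circle, Ann. of Math., \textbf{134}, 433--453.
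\bibitem{MN} Milstein, G. and Nussbaum, M. (1998). Diffusion approximation for nonparametric autoregression, Probab. Theory Related Fields, \textbf{112}, 535--543.
\bibitem{NT} Neuenkirch, A. and Tindel, S. (2014). A least square-type procedure for parameter estimation in stochastic differential equations with additive fractional noise, Stat. Inference Stoch. Process., \textbf{17}, 99--120.
\bibitem{PTV} Panloup, F., Tindel, S. and Varvenne, M. (2020). A general drift estimation procedure for stochastic differential equations with additive fractional noise, Electron. J. Stat., \textbf{14}, 1075--1136.
\bibitem{SN} Shimizu, Y. and Nakajima, S. (2021). Asymptotic normality of least squares estimators to stochastic differential equations driven by fractional Brownian motions, arXiv:2112.12333.
\bibitem{SV} Sottinen, T. and Viitasaari, L. (2018). Parameter estimation for the Langevin equation with stationary-increment Gaussian noise, Stat. Inference Stoch. Process., \textbf{21}, 569--601.
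\bibitem{St} Stein, M.L. (2002). Fast and exact simulation of fractional Brownian surfaces, J. Comput. Graph. Statist., \textbf{11}, 587--599.
\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes,} Springer, New York.
\end{thebibliography}
\end{document}
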